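# A globalized Levenberg–Marquardt method for equality-constrained optimization with second-order guarantees under error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Izmailov, Solodov and Uskov globalized the Levenberg–Marquardt method for the Lagrange system by linesearch for a smooth primal-dual penalty function, in order to favor minimizers. Their global theorem yields only stationary points of the squared residual or of the penalty function, and their method can stay away from all minimizers even with one linear constraint. We modify the method and prove stronger results. For twice continuously differentiable data, if the penalty parameter stays bounded, all accumulation points solve the Lagrange system and satisfy the second-order necessary condition. Otherwise, the primal iterates at which the parameter grows can accumulate only at infeasible stationary points of the constraint violation, or at feasible points where the Lipschitzian error bound for the constraints fails. Suppose that no such points exist at or below the initial level of infeasibility, the primal iterates are bounded, and the second derivatives are locally Lipschitz. Then the parameter and the dual iterates are bounded, and an approximate second-order point is found in $O(\varepsilon^{-3/2})$ steps. The constraint Jacobian may have deficient and nonconstant rank. Finally, for locally Lipschitz second derivatives, convergence is Q-quadratic whenever one accumulation point is a second-order point satisfying the error bound for the Lagrange system. This last result needs no constraint qualification and no assumption on the penalty parameter.

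**Keywords** Levenberg–Marquardt method · degenerate constraints · exact penalty function · error bound · second-order conditions · global convergence · worst-case complexity

**Mathematics Subject Classification** 65K05 · 90C30 · 90C60

## 1 Introduction

For a smooth equation $\Phi(z)=0$, the Levenberg–Marquardt method moves from $z$ to $z+d$, where

$$\big(\Phi'(z)^\top\Phi'(z)+\sigma I\big)d=-\Phi'(z)^\top\Phi(z),\qquad \sigma>0. \tag{1}$$

If $\Phi'$ is Lipschitz and $\sigma=\|\Phi(z)\|^q$ with $q\in[1,2]$, the method converges quadratically [11, 23] near any solution $\bar z$, isolated or not, such that

$$\operatorname{dist}(z,\Phi^{-1}(0))=O(\|\Phi(z)\|)\quad\text{as } z\to\bar z. \tag{2}$$

The equation studied here comes from the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{3}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$ are always assumed twice continuously differentiable. For $z=(x,\lambda)$, put

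$$L(z)=f(x)+\langle\lambda,h(x)\rangle,\qquad g(z)=\frac{\partial L}{\partial x}(z),\qquad H(z)=\frac{\partial^2L}{\partial x^2}(z),\qquad J(x)=h'(x).$$

We omit arguments when they are clear. The Lagrange system is

$$\Phi(z):=(g(z),h(x))=0. \tag{4}$$

A solution of (4) will be called a *second-order point* if

$$\langle H\xi,\xi\rangle\ge0\quad\forall\,\xi\in\ker J. \tag{5}$$

Izmailov, Solodov and Uskov [18] apply (1) to (4), with linesearch for the function of Di Pillo and Grippo [9] (see also [2]),

$$L(z)+\frac{c_1}{2}\|h(x)\|^2+\frac{c_2}{2}\|g(z)\|^2. \tag{6}$$

They increase $c_1$ or $c_2$ whenever descent requires it. Their global result [18, Theorem 1] says that certain accumulation points are stationary for $\|\Phi\|^2$ or for (6). If both parameters diverge, it also assumes that the iterates converge. The points obtained need not satisfy (4), let alone (5).

Their quadratic rate [18, Theorem 2] assumes convergence of the whole sequence, the second-order sufficient condition (SOSC), a large enough initial $c_1$, and eventually constant parameters.

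We strengthen both theorems for a modified method. The only regularity of the constraints that we use is the following. A point $\bar x$ is *subregular* if, for some $\gamma>0$ and all $x$ near $\bar x$,

$$\|J(x)^\top h(x)\|\ge\gamma\|h(x)\|. \tag{7}$$

An infeasible point is subregular exactly when it is not stationary for $\|h\|^2$. A feasible point is subregular exactly when $\operatorname{dist}(x,h^{-1}(0))=O(\|h(x)\|)$ near it (Remark 1). This covers Jacobians of full or constant rank. It also covers constraints whose rank jumps off the feasible set, such as $h(x)=(x_1,x_1x_2)$, or $X^2=X$ for symmetric matrices $X$.

Our results are as follows.

- Theorem 1 has the same smoothness assumptions as [18, Theorem 1], but the accumulation points in question solve (4). They also satisfy (5) if the penalty parameter is bounded. Increases of the parameter cannot accumulate at a subregular point.
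- Theorem 2 assumes uniform subregularity, bounded data and Lipschitz second derivatives near the primal iterates. It bounds the parameter and the dual iterates, and gives $O(\varepsilon^{-3/2})$ complexity for approximate second-order points.
- Theorem 3 assumes Lipschitz second derivatives. It gives Q-quadratic convergence as soon as one accumulation point satisfies (2), (4) and (5).

For regular constraints, smooth exact penalty functions were used to reach second-order points in [10, 15]. Complexity of order $\varepsilon^{-3/2}$ for (3) was recently obtained by Dimou and O'Neill [8], together with a local quadratic rate, and by Pei et al. [20]. The latter paper assumes full rank and lists the rank-deficient extension of its framework as open. The exponent $3/2$ cannot be lowered in dimension-free bounds for unconstrained problems with Lipschitz Hessians [4].

Without constraint qualifications, the same order is known for first-order conditions with a looser dual tolerance, scaled by the multiplier [5]. A condition of type (7) is used in the complexity analysis of [21], with larger exponents. To our knowledge, Theorem 2 is the first $O(\varepsilon^{-3/2})$ bound for unscaled second-order conditions with subregularity as the only constraint qualification. Its main ingredient is Proposition 1, an exactness estimate valid for all $\lambda\in\mathbb R^l$, although the multiplier sets may be unbounded.

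Among methods designed for degeneracy, the stabilized SQP method of [12, 13] combines second-order global theory with a superlinear rate under SOSC. The method of [17] combines first-order global theory with a superlinear rate near noncritical multipliers. Both local assumptions exclude nearby solutions of (4) with a different primal part, while Theorem 3 allows them.

Section 2 shows why the direction (1) has to be supplemented. Section 3 states the algorithm, and Sections 4–6 prove the three theorems. We make no claims about numerical performance.

Two more notions will be needed. For $\varepsilon>0$, a point $z$ is an *$\varepsilon$-solution* if

$$\|\Phi(z)\|\le\varepsilon,\qquad H+\varepsilon^{-1}J^\top J+\sqrt\varepsilon\,I\succeq0. \tag{8}$$

This implies the usual requirement $\langle H\xi,\xi\rangle\ge-\sqrt\varepsilon\|\xi\|^2$ on $\ker J$, and it also controls directions along which $J$ is merely small. We say that the data are *$\Gamma$-bounded* on a set if $|f|$, $\|h\|$ and the operator norms of the first and second derivatives of $f$ and $h$ are at most $\Gamma$ there. The closed ball with center $x$ and radius $\delta$ is denoted by $\mathbb B(x,\delta)$.

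## 2 Global behavior of the Levenberg–Marquardt direction

Let $n=2$, $h(x)=x_2$ and $f(x)=F(x_1)$. We specify $F$ on $[-1,1]$ and extend it to a smooth coercive function. Then (3) has a solution, and its constraint is linear and regular. The system (1) decouples, and the first component of $d$ is

$$d_1=-\frac{F''(x_1)F'(x_1)}{F''(x_1)^2+\sigma}.$$

*Example 1* Let $F(x_1)=-x_1^2/2$ on $[-1,1]$. Then $d_1=-x_1/(1+\sigma)$ for every $\sigma>0$. The only solution of (4) with $|x_1|\le1$ corresponds to a strict local maximizer.

*Example 2* Let $F(x_1)=x_1+x_1^3/12$ on $[-1,1]$. Then $\|\Phi\|\ge1$ for $|x_1|\le1$. The rule $\sigma=\min\{\bar\sigma,\|\Phi\|^q\}$ of [18], with $\bar\sigma=1$, gives $\sigma=1$ and $d_1=-x_1/2$.

In both examples, any stepsizes in $(0,1]$ keep the iterates in the region $|x_1|\le 1$ if they start there. This region contains no local minimizer. Hence no choice of merit function or of penalty parameters can give the guarantees we seek, unless other directions are allowed.

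## 3 A Levenberg–Marquardt algorithm with second-order guarantees

We tie the parameters in (6) to one number $t\ge2$, so that $c_2$ decreases as $c_1$ grows, and add a term that acts only on large multipliers:

$$c_1=t^4,\qquad c_2=t^{-3},\qquad \psi_t(\lambda)=\tfrac13\max\{0,\|\lambda\|-t\}^3,$$

$$\varphi_t(z)=L(z)+\frac{c_1}{2}\|h(x)\|^2+\frac{c_2}{2}\|g(z)\|^2+\psi_t(\lambda).$$

The gradient $\psi_t'(\lambda)$ is a nonnegative multiple of $\lambda$, of norm $\max\{0,\|\lambda\|-t\}^2$. The Hessian $\psi_t''$ is Lipschitz with an absolute constant, and $\|\psi_t''\|\le2\|\psi_t'\|^{1/2}$. We have

$$\frac{\partial\varphi_t}{\partial x}=g+c_2Hg+c_1J^\top h, \tag{9}$$

$$\frac{\partial\varphi_t}{\partial\lambda}=h+c_2Jg+\psi_t'. \tag{10}$$

Let $W=\operatorname{diag}(c_2I_n,c_1I_l)$, and define the symmetric matrix

$$B=\Phi'W\Phi'+\Phi'+\operatorname{diag}(0,\psi_t'').$$

It involves no third derivatives. For $\zeta=(\xi,\eta)$,

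$$\langle B\zeta,\zeta\rangle=\langle H\xi,\xi\rangle+2\langle\eta,J\xi\rangle+c_1\|J\xi\|^2+c_2\|H\xi+J^\top\eta\|^2+\langle\psi_t''\eta,\eta\rangle. \tag{11}$$

Put $R=\Phi(z+\zeta)-\Phi-\Phi'\zeta$, and let $T$ be the remainder in the second-order Taylor expansion of $L+\psi_t$ at $z$. Expanding the squares gives

$$\varphi_t(z+\zeta)-\varphi_t(z)-\langle\varphi_t',\zeta\rangle-\tfrac12\langle B\zeta,\zeta\rangle=T+\langle W(\Phi+\Phi'\zeta),R\rangle+\tfrac12\langle WR,R\rangle. \tag{12}$$

We use three continuous functions of $z$:

$$e=\|\varphi_t'\|,\qquad \mu=\max\{0,-\lambda_{\min}(B)\},\qquad r=\|\Phi\|+\max\{0,c_2\|H\|-\tfrac12\}.$$

The parameter $t$ will be increased when

$$c_1e<\min\{1,r\}. \tag{13}$$

**Lemma 1** *If (13) fails at $z$ and $e=\mu=0$, then $z$ is a second-order point.*

*Proof* We have $r=0$, so $\Phi=0$ and $c_2\|H\|\le1/2$. By (10), $\psi_t'=0$, and hence $\psi_t''=0$.

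Suppose that (5) fails. Let $\xi$ minimize $\langle H\xi,\xi\rangle$ over the unit vectors of $\ker J$, with value $\nu<0$. Then $H\xi-\nu\xi$ is orthogonal to $\ker J$, so $H\xi+J^\top\eta=\nu\xi$ for some $\eta$. The expression (11) equals $\nu+c_2\nu^2\le\nu/2<0$, which contradicts $\mu=0$. □

The search direction is $u=p+\mu v$. Here $v$ is a unit eigenvector of $B$ for its smallest eigenvalue, with $\langle\varphi_t',v\rangle\le0$, and

$$(B+\sigma I)p=-\varphi_t',\qquad \sigma=\mu+\sqrt e. \tag{14}$$

If $e=0$, we take $p=0$. If $e>0$, the matrix in (14) is positive definite. The vector $p$ then minimizes a $W$-weighted Levenberg–Marquardt model of (4) plus the second-order Taylor polynomial of $L+\psi_t$. Put

$$a=-\langle\varphi_t',p\rangle,\qquad \rho=\|p\|+\mu,\qquad D(\alpha)=\alpha a+\alpha^2\mu^3.$$

Note that $\|u\|\le\rho$. The linesearch condition is

$$\varphi_t(z+\alpha u)\le\varphi_t(z)-\tfrac14D(\alpha). \tag{15}$$

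**Lemma 2** *For all $\alpha\in[0,1]$,*

$$\|p\|\le\sqrt e,\qquad e^2\le\|B+\sigma I\|\,a,\qquad \alpha^2\rho^3\le4D(\alpha), \tag{16}$$

$$\alpha\langle\varphi_t',u\rangle+\tfrac12\alpha^2\langle Bu,u\rangle\le-\tfrac12D(\alpha). \tag{17}$$

*If (13) fails at $z$ and $e+\mu>0$, then for all small $\alpha>0$ we have $D(\alpha)>0$, and (15) holds strictly.*

*Proof* We have $B+\sigma I\succeq\sqrt e\,I$ and $a=\langle(B+\sigma I)p,p\rangle$. This gives the first two inequalities in (16), and also $a\ge\sqrt e\|p\|^2\ge\|p\|^3$. The third inequality follows from $\rho^3\le4(\|p\|^3+\mu^3)$.

Next, $B(\mu v)=-\mu^2v$. If $\mu>0$ and $e>0$, then $\sqrt e\langle p,v\rangle=-\langle\varphi_t',v\rangle\ge0$. Hence, in all cases,

$$\langle Bu,u\rangle=a-\sigma\|p\|^2-2\mu^2\langle p,v\rangle-\mu^3\le a-\mu^3.$$

Together with $\langle\varphi_t',u\rangle\le-a$, this proves (17).

If $e>0$, then $a>0$ and $\varphi_t(z+\alpha u)-\varphi_t(z)\le-\alpha a+o(\alpha)$. If $e=0<\mu$ and (13) fails, then $\Phi=0$. The right-hand side of (12) is then $o(\|\zeta\|^2)$, and so $\varphi_t(z+\alpha u)-\varphi_t(z)\le-\alpha^2\mu^3/2+o(\alpha^2)$. The last assertion follows in both cases. □

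For $w$ with $\Phi(w)\ne0$, let $d(w)$ solve (1) at $w$ with $\sigma=\|\Phi(w)\|^q$. We call $w$ *acceptable* if $\Phi(w)\neq0$, $w$ is a $\|\Phi(w)\|$-solution, and

$$\|d(w)\|\le\|\Phi(w)\|^{2/3},\qquad \|\Phi(w+d(w))\|\le\tfrac12\|\Phi(w)\|. \tag{18}$$

**Algorithm 1** Choose $t_0\ge2$, $\theta\in(0,1)$, $q\in[1,2]$ and $z^0=(x^0,\lambda^0)$. Set $k=0$.

1. Set $w^k=(x^k,\lambda^k+t_k^4h(x^k))$ and $w=w^k$. While $w$ is acceptable, replace it by $w+d(w)$. If this loop ends at a second-order point, stop. If it ends elsewhere, discard $w$.
2. If (13) holds for $z=z^k$ and $t=t_k$, set $t_{k+1}=2t_k$, let $z^{k+1}$ minimize $\varphi_{t_{k+1}}$ over $\{z^k,z^0\}$, and go to step 4.
3. Set $t_{k+1}=t_k$. Compute $u^k$ for $z=z^k$ and $t=t_k$. Let $\alpha_k$ be the largest of $1,\theta,\theta^2,\dots$ satisfying (15), and set $z^{k+1}=z^k+\alpha_ku^k$.
4. Increase $k$ by 1 and go to step 1.

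Several ingredients are borrowed. Step 1 is a watchdog device in the spirit of [7]. Tests comparing the gradient of a penalty function with a residual appear in [14]. Regularization by an eigenvalue shift plus a power of the gradient norm is used in [22], and its square-root version is combined with negative curvature in [16]. The fallback to $z^0$ follows [19].

The algorithm is well-defined. Indeed, if step 3 were reached with $e=\mu=0$, then $w^k=z^k$ would be a second-order point by Lemma 1, and the run would have stopped. So the linesearch is finite by Lemma 2.

Let $K$ be the set of iterations at which $t$ is doubled, and $S$ the set of those at which step 3 is executed. The *main sequence* of a nonterminating run is $w^0,w^1,\dots$. If a loop in step 1 is infinite, the main sequence is continued by the points of that loop.

The fallback in step 2 yields an a priori bound. With $s=\max\{0,\|\lambda\|-t\}$,

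$$\langle\lambda,h\rangle\ge-\frac{t^2}{2}\|h\|^2-\frac{\|\lambda\|^2}{2t^2},\qquad \frac{\|\lambda\|^2}{2t^2}\le1+\frac{s^2}{4}\le2+\frac{s^3}{6}.$$

By induction, $\varphi_{t_k}(z^k)\le\varphi_{t_k}(z^0)$. Therefore, with $M=L(z^0)+\|g(z^0)\|^2+\|\lambda^0\|^3+2$,

$$f(x^k)+\frac{t_k^4-t_k^2}{2}\|h(x^k)\|^2+\frac12\psi_{t_k}(\lambda^k)\le M+\frac{t_k^4}{2}\|h(x^0)\|^2. \tag{19}$$

## 4 Global convergence properties

We first describe the points satisfying (13), without any regularity.

**Lemma 3** *Let the data be $\Gamma$-bounded at $x$, and let (13) hold at $(x,\lambda)$. Then*

$$\|\lambda\|+\|g\|+\|H\|=O(t),\qquad \|J^\top h\|=O(t^{-3}),\qquad \|g(x,\lambda+c_1h)\|=O(t^{-1}),$$

*with constants depending only on $\Gamma$.*

*Proof* We have $e<t^{-4}$ and $\langle g,J^\top\lambda\rangle=\langle g,g-f'(x)\rangle\ge-\Gamma^2/4$. If $\|\lambda\|>t$, multiplying (10) by $\lambda/\|\lambda\|$ gives

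$$(\|\lambda\|-t)^2\le1+\Gamma+\Gamma^2/4.$$

This proves the first estimate, and hence $c_2Hg=O(t^{-1})$. By (9),

$$g(x,\lambda+c_1h)=g+c_1J^\top h=O(t^{-1}),$$

which gives the other two. □

Under (7), the singular values of $J$ separate into two groups near the feasible set. Related facts can be found in [1].

**Lemma 4** *Let the data be $\Gamma$-bounded and (7) hold on $\mathbb B(x,\delta)$. If $\|h(x)\|<\min\{\gamma\delta/2,\gamma^2/(4\Gamma)\}$, there is an orthogonal projector $P$ in $\mathbb R^l$ such that*

$$\|PJ(x)\|\le\frac{2\Gamma}{\gamma}\|h(x)\|,\qquad \|J(x)^\top\eta\|\ge\frac\gamma2\|\eta\|\quad\forall\,\eta\in\ker P. \tag{20}$$

*Proof* Let $\hat x$ minimize $\|h(\cdot)\|+\frac\gamma2\|\cdot-x\|$ over $\mathbb B(x,\delta)$. Then

$$\|\hat x-x\|\le2\|h(x)\|/\gamma<\delta. \tag{21}$$

If $h(\hat x)\ne0$, the gradient of $\|h(\cdot)\|$ at $\hat x$ has norm at least $\gamma$, which contradicts minimality. So $h(\hat x)=0$.

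Let $s>0$ be a singular value of $J(\hat x)$, with unit right singular vector $\xi$. At $\hat x+\tau\xi$, inequality (7) reads $s^2\tau\ge\gamma s\tau+o(\tau)$ as $\tau\downarrow0$. Hence $s\ge\gamma$.

Let $P$ project onto $\ker J(\hat x)^\top$. Then $PJ(\hat x)=0$, and $\|J(\hat x)^\top\eta\|\ge\gamma\|\eta\|$ on $\ker P$. Finally, (21) gives $\|J(x)-J(\hat x)\|\le2\Gamma\|h(x)\|/\gamma\le\gamma/2$, and (20) follows. □

*Remark 1* By (21), subregularity of a feasible point implies $\operatorname{dist}(x,h^{-1}(0))=O(\|h(x)\|)$ near it. Conversely, let this bound hold, and let $\hat x$ be a feasible point nearest to $x$. Then $h(x)=J(x)(x-\hat x)+O(\|h(x)\|^2)$. Multiplying by $h(x)$ gives (7) locally.

The next result is the exactness property on which the analysis rests.

**Proposition 1** *For all $\gamma,\Gamma,\delta>0$ there is $\bar t$ with the following property. If the data are $\Gamma$-bounded and (7) holds on $\mathbb B(x,\delta)$, then (13) fails at $(x,\lambda)$ for every $t\ge\bar t$ and every $\lambda\in\mathbb R^l$.*

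*Proof* Suppose that (13) holds and $t$ is large. All constants and thresholds below depend only on $\gamma,\Gamma,\delta$.

By Lemma 3 and (7), $\|h\|=O(t^{-3})$ and $c_2\|H\|\le1/2$. Thus Lemma 4 applies, and $r=\|\Phi\|$. By (13), $r>0$ and $e<t^{-4}\min\{1,r\}$.

We first bound $\lambda_1=(I-P)\lambda$. By (20), $\|J^\top P\lambda\|=O(t^{-2})$, so $g=J^\top\lambda_1+O(1)$. Multiply (10) by $\lambda_1$. Since $\langle\psi_t',\lambda_1\rangle\ge0$,

$$c_2\langle g,J^\top\lambda_1\rangle\le(e+\|h\|)\|\lambda_1\|=O(c_2\|\lambda_1\|).$$

Hence $\|J^\top\lambda_1\|^2=O(\|\lambda_1\|)$, and (20) gives $\|\lambda_1\|=O(1)$.

We next bound $\psi_t'$. If it is nonzero, then $\|\lambda\|>t$, and so $\|P\lambda\|\ge\|\lambda\|/2$ for large $t$. Since $\psi_t'$ is parallel to $\lambda$, applying $P$ to (10) gives

$$\|\psi_t'\|\le2\|P\psi_t'\|\le2\big(e+\|h\|+c_2\|PJ\|\|g\|\big)=O(e+\|h\|).$$

Using (10) once more, we obtain in all cases

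$$c_2\|Jg\|=O(e+\|h\|). \tag{22}$$

By (7) and (9), $\gamma c_1\|h\|\le e+\frac32\|g\|\le2r$. Thus $\|h\|=O(t^{-4}r)$, and (22) yields $\|Jg\|=O(r/t)$. Multiplying (9) by $g$, we get

$$\tfrac12\|g\|^2\le e\|g\|+c_1\|h\|\|Jg\|=O(r^2/t).$$

Therefore $r^2=\|g\|^2+\|h\|^2=O(r^2/t)$, which is impossible for large $t$. □

**Theorem 1** *Let $f$ and $h$ be twice continuously differentiable. Then Algorithm 1 either stops at a second-order point, or one of the following cases occurs.*

*(i) A loop in step 1 is infinite. The main sequence then converges to a second-order point.*

*(ii) There are infinitely many iterations, and $K$ is finite. Every accumulation point of $\{w^k\}$ is then a second-order point, and every accumulation point of $\{x^k\}$ is the primal part of such a point.*

*(iii) $K$ is infinite. Every accumulation point of $\{w^k\mid k\in K\}$ then solves (4). Moreover, if $x^k\to\bar x$ along a subsequence of $K$, then $g(w^k)\to0$ along it,*

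$$J(\bar x)^\top h(\bar x)=0,\qquad\|h(\bar x)\|\le\|h(x^0)\|,$$

*and $\bar x$ is not subregular.*

*Proof* Suppose that a loop generates an infinite sequence $\{w_j\}$, and put $\varepsilon_j=\|\Phi(w_j)\|$. By (18), $\{w_j\}$ converges to a solution $\bar z=(\bar x,\bar\lambda)$ of (4), and

$$\|w_j-\bar z\|\le\sum_{i\ge j}\varepsilon_i^{2/3}\le3\varepsilon_j^{2/3}.$$

For a unit vector $\xi\in\ker J(\bar x)$, condition (8) therefore gives

$$\langle H(w_j)\xi,\xi\rangle\ge-\varepsilon_j^{1/2}-\varepsilon_j^{-1}O(\varepsilon_j^{4/3}).$$

Passing to the limit proves (5), and hence (i).

In case (ii), $t_k=t$ for all large $k$. Let $x^k\to\bar x$ along a subsequence. By (19), $\lambda^k$ is bounded along it, so we may assume that $z^k\to\bar z$ and $v^k\to\bar v$ along it. The values $\varphi_t(z^k)$ are eventually nonincreasing and converge to $\varphi_t(\bar z)$. Their successive differences thus tend to zero. By continuity, (13) fails at $\bar z$.

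Suppose that $e+\mu>0$ at $\bar z$. The vector $p$ is a continuous function of $z$; where $e=0$, this follows from (16). Also, $\bar v$ is an admissible choice of $v$ at $\bar z$. By Lemma 2, some $\alpha=\theta^j$ satisfies (15) strictly at $\bar z$, with $D(\alpha)>0$. The same $\alpha$ satisfies (15) at $z^k$ for all large $k$ in the subsequence, so $\alpha_k\ge\alpha$. The decrease of $\varphi_t$ at these iterations is then bounded away from zero, a contradiction.

Thus $e=\mu=0$ at $\bar z$, which is a second-order point by Lemma 1. Since $h(\bar x)=0$, also $w^k\to\bar z$ along the subsequence. The argument applies in particular to any subsequence along which $w^k$ converges. This proves (ii).

In case (iii), $t_k\to\infty$. Let $x^k\to\bar x$ along a subsequence of $K$. Lemma 3 gives $g(w^k)\to0$ and $J(\bar x)^\top h(\bar x)=0$. Dividing (19) by $t_k^4$ gives $\|h(\bar x)\|\le\|h(x^0)\|$. If $\bar x$ were subregular, Proposition 1 would apply at all late $x^k$ of the subsequence with common $\gamma,\Gamma,\delta$, contradicting $k\in K$.

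Finally, let $w^k$ converge along this subsequence. Since $\|\lambda^k\|=O(t_k)$ by Lemma 3, we have $t_k^4\|h(x^k)\|=O(t_k)$. Thus $h(\bar x)=0$, and the limit solves (4). □

Case (iii) cannot be excluded in general, since for $f(x)=x$ and $h(x)=x^2$ the system (4) has no solution. In this case we claim neither (5) nor boundedness of the dual sequence.

## 5 Worst-case complexity

In this section we use the following assumption, which involves only the primal iterates.

**(A)** There are $\gamma,\Gamma,\delta>0$ such that, for each iterate $x^k$, the data are $\Gamma$-bounded on $\mathbb B(x^k,\delta)$, and their second derivatives are $\Gamma$-Lipschitz there. If $\|h(x^k)\|\le\|h(x^0)\|+\delta$, then (7) also holds on this ball.

Unless stated otherwise, constants in this section depend only on $\gamma,\Gamma,\delta,\|\lambda^0\|,t_0$ and $\theta$. A subscript $k$ indicates evaluation at $z=z^k$, $t=t_k$.

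**Lemma 5** *Under (A), the quantities $|K|$, $t_k$ and $\|\lambda^k\|$ are $O(1)$. There are constants $\bar\alpha,b,b'>0$ such that, with $V_k=\varphi_{t_k}(z^k)+be_k^{3/2}$, every $k\in S$ satisfies*

$$r_k=O(e_k),\qquad\alpha_k\ge\bar\alpha,\qquad V_k-V_{k+1}\ge b'(e_k^{3/2}+\rho_k^3). \tag{23}$$

*Consequently,*

$$\sum_{k\in S}(e_k^{3/2}+\mu_k^3)=O(1). \tag{24}$$

*Proof* By (19), $\|h(x^k)\|^2\le\|h(x^0)\|^2+O(t_k^{-2})$. Hence, once $t_k$ exceeds a constant, (7) holds on $\mathbb B(x^k,\delta)$, and Proposition 1 prevents further doubling. This bounds $t_k$ and $|K|$. Then (19) bounds $\lambda^k$. It follows that $|\varphi_{t_k}(z^k)|$, $e_k$, $r_k$, $\|B_k\|$ and $\rho_k$ are $O(1)$.

Fix $k\in S$ and drop the index. Since (13) fails and $r=O(1)$, we have $\|\Phi\|\le r=O(e)$. For $\alpha\in(0,1]$ with $\alpha\rho\le\delta$, the right-hand side of (12) at $\zeta=\alpha u$ is $O(\alpha^3\rho^3+\alpha^2\rho^2e)$. By (16),

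$$\alpha^3\rho^3\le4\alpha D(\alpha),\qquad \alpha^2\rho^2e=\alpha^{1/2}(\alpha e^2)^{1/2}(\alpha^2\rho^4)^{1/2}=O(\alpha^{1/2}D(\alpha)).$$

By (17), condition (15) thus holds for all $\alpha$ below a positive constant. So $\alpha_k\ge\bar\alpha$ for some constant $\bar\alpha\in(0,1]$, and

$$\varphi_t(z^k)-\varphi_t(z^{k+1})\ge\bar\alpha^2\rho^3/16. \tag{25}$$

We next estimate the new gradient. From $\varphi_t'=\Phi+\Phi'W\Phi+(0,\psi_t')$ we obtain, for $\|\zeta\|\le\delta$,

$$\varphi_t'(z+\zeta)=\varphi_t'(z)+B\zeta+O\big(\|\zeta\|(\|\zeta\|+\|\Phi\|)\big).$$

By (14), $Bu=-\varphi_t'-\sigma p-\mu^2v$, and $\sigma\|p\|+\mu^2\le\rho\sqrt e+\rho^2$. If $\alpha_k\rho\le\delta$, then, using $e=O(1)$ and Young's inequality,

$$e_{k+1}\le(1-\alpha_k)e+\alpha_kO(\rho\sqrt e+\rho^2)\le(1-\bar\alpha/2)e+O(\rho^2).$$

If $\alpha_k\rho>\delta$, the final bound also holds, because $e_{k+1}=O(1)$. Convexity of $s\mapsto s^{3/2}$ now gives

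$$e_{k+1}^{3/2}\le(1-\bar\alpha/2)e^{3/2}+O(\rho^3).$$

Combining this with (25) proves (23) for a small enough constant $b$.

Finally, $|V_k|=O(1)$, and $S$ consists of at most $|K|+1$ blocks of consecutive indices. Summing (23) and using $\mu_k\le\rho_k$ gives (24). □

We also need a quantitative form of Lemma 1.

**Lemma 6** *Under (A), there are constants $\beta,\bar\varepsilon\in(0,1]$ such that $z^k$ is an $\varepsilon$-solution whenever $0<\varepsilon\le\bar\varepsilon$, $k\in S$, $e_k\le\beta\varepsilon$ and $\mu_k\le\sqrt{\beta\varepsilon}$.*

*Proof* The $O$-constants below do not depend on $\beta$ or $\bar\varepsilon$. By (23), $r=O(\beta\varepsilon)$. For small $\beta$, we thus have $\|\Phi\|\le\varepsilon$ and $c_2\|H\|\le3/4$, and Lemma 4 applies at $x^k$. By (10), $\|\psi_t'\|=O(\beta\varepsilon)$, so $\|\psi_t''\|=O(\sqrt{\beta\varepsilon})$.

Let $\nu$ be the smallest eigenvalue of $H+\varepsilon^{-1}J^\top J$. We may assume that $\nu<0$, and then $|\nu|\le\|H\|$. Take a corresponding unit eigenvector $\xi$, and put $\eta=J\xi/\varepsilon$. Then

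$$H\xi+J^\top\eta=\nu\xi,\qquad\langle H\xi,\xi\rangle\le\nu.$$

In particular, $J^\top\eta=O(1)$. The first inequality in (20) gives $P\eta=O(1)$. Thus $J^\top(I-P)\eta=O(1)$, and the second inequality gives $\eta=O(1)$. Hence $J\xi=O(\varepsilon)$.

Substituting into (11), we obtain

$$-\mu(1+\|\eta\|^2)\le\nu+c_2\nu^2+O(\varepsilon+\sqrt{\beta\varepsilon}).$$

Since $\nu+c_2\nu^2\le\nu/4$, it follows that $|\nu|=O(\varepsilon+\sqrt{\beta\varepsilon})$. This is at most $\sqrt\varepsilon$ when $\beta$ and $\bar\varepsilon$ are small enough. □

By a *step* we now mean one acceptability test, or one pass through steps 2–4 of Algorithm 1. Under (A), each requires at most one linear system, and a bounded number of eigenvalue computations and evaluations of the data.

**Theorem 2** *Let (A) hold. Then $\{t_k\}$ and $\{\lambda^k\}$ are bounded, and case (iii) of Theorem 1 does not occur. There is $C$, depending only on $\gamma,\Gamma,\delta,\|\lambda^0\|,t_0,\theta$, such that for every $\varepsilon\in(0,1]$, within $C\varepsilon^{-3/2}$ steps Algorithm 1 stops at a second-order point or generates an $\varepsilon'$-solution with $\varepsilon'\le\varepsilon$.*

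*If, in addition, $f$ and $h$ are real analytic and $\{x^k\}$ is bounded, then the main sequence of a nonterminating run converges to a second-order point.*

*Proof* The first assertion is contained in Lemma 5. For the complexity bound, we may assume that $\varepsilon\le\bar\varepsilon$, enlarging $C$ if necessary. By (24), only $O(\varepsilon^{-3/2})$ indices $k\in S$ violate the conditions of Lemma 6. Since $|K|=O(1)$, at most $O(\varepsilon^{-3/2})$ iterations are started before the goal is reached.

It remains to count the tests in step 1. Each accepted move at least halves the residual, and an acceptable point with residual at most $\varepsilon$ meets the goal. So, until the goal is reached, iteration $k$ performs at most

$$2+\log_2\max\{1,\|\Phi(w^k)\|/\varepsilon\}\le2+(\|\Phi(w^k)\|/\varepsilon)^{3/2}$$

tests. Here $\|\Phi(w^k)\|=O(\|\Phi(z^k)\|)$. This is $O(e_k)$ for $k\in S$, and $O(1)$ for the at most $|K|+1$ other iterations. By (24), the total is $O(\varepsilon^{-3/2})$.

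For the last assertion, only case (ii) of Theorem 1 needs attention, and constants may now depend on the run. Let $t$ be the final parameter and $\bar z$ an accumulation point of $\{z^k\}$. By (24), $e_k\to0$, so $\varphi_t'(\bar z)=0$. The function $\varphi_t$ is subanalytic and continuously differentiable. The Łojasiewicz inequality [3] therefore gives $\omega\in[2/3,1)$ and a neighborhood of $\bar z$ on which

$$|\varphi_t(z)-\varphi_t(\bar z)|^\omega=O(\|\varphi_t'(z)\|).$$

For large $k$, the numbers $U_k=V_k-\varphi_t(\bar z)$ decrease strictly to zero. When $z^k$ lies in this neighborhood, $U_k^\omega=O(e_k)$. By concavity, (23), and $e_k\rho_k\le e_k^{3/2}+\rho_k^3$, there is $c>0$ such that, for these $k$,

$$U_k^{1-\omega}-U_{k+1}^{1-\omega}\ge(1-\omega)U_k^{-\omega}b'e_k\rho_k\ge c\|z^{k+1}-z^k\|.$$

Start from a large $k$ with $z^k$ close to $\bar z$. Summing this inequality shows inductively that the sequence stays in the neighborhood and has finite length. So $z^k\to\bar z$, and Theorem 1 completes the proof. □

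Assumption (A) can be secured by conditions on the problem and the starting point alone.

**Corollary 1** *Let the second derivatives of $f$ and $h$ be locally Lipschitz, and let every $x$ with $\|h(x)\|\le\|h(x^0)\|$ be subregular. If $\{x^k\}$ is bounded, then (A) holds. The sequence $\{x^k\}$ is bounded in each of the following cases:*

*(a) $f$ is bounded below and $\|h\|$ is coercive;*

*(b) $h(x^0)=0$ and $f+\|h\|^2$ is coercive.*

*Proof* Let $Y$ be a compact set containing $\{x^k\}$. Inequality (7) holds with a single $\gamma$ on an open set containing $\{x\in Y\mid\|h(x)\|\le\|h(x^0)\|\}$. By compactness, for small $\delta$ this open set contains $\mathbb B(x,\delta)$ for all $x\in Y$ with $\|h(x)\|\le\|h(x^0)\|+\delta$. Compactness also provides $\Gamma$.

Since $t_k\ge2$, inequality (19) gives $\|h(x^k)\|^2\le\frac43\|h(x^0)\|^2+(M-\inf f)/6$ in case (a). In case (b), it gives $f(x^k)+6\|h(x^k)\|^2\le M$. □

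## 6 Superlinear convergence

Neither (A) nor subregularity is assumed in Lemma 7 and Theorem 3. We use two known facts.

The first is the local theory of (1) [11, Lemmas 2.1, 2.2 and Theorems 2.1, 2.2]. Let $\Phi'$ be Lipschitz near a solution $\bar z$ satisfying (2), and let $q\in[1,2]$. Then, as $w\to\bar z$,

$$\|d(w)\|=O(\|\Phi(w)\|),\qquad\|\Phi(w+d(w))\|=O(\|\Phi(w)\|^{3/2}). \tag{26}$$

Moreover, if started close enough to $\bar z$, the iteration $w\mapsto w+d(w)$ stays in any prescribed neighborhood of $\bar z$, and either reaches a solution or converges to one Q-quadratically.

The second is the inertia formula [6]. With $n_-$ denoting the number of negative eigenvalues, and for $J$ of any rank,

$$n_-(\Phi')=\operatorname{rank}J+n_-(H|_{\ker J}), \tag{27}$$

where $H|_{\ker J}$ is the restriction of the quadratic form of $H$.

**Lemma 7** *Let $\bar z=(\bar x,\bar\lambda)$ be a second-order point satisfying (2), and let the second derivatives of $f$ and $h$ be Lipschitz near $\bar x$. Then every $w$ close enough to $\bar z$ is either a second-order point or acceptable.*

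*Proof* Let $\kappa$ be a constant for (2), and let $\hat z=(\hat x,\hat\lambda)$ be a solution of (4) near $\bar z$. Let $\Phi'(\hat z)\zeta=\nu\zeta$, where $\|\zeta\|=1$ and $\nu\ne0$. For small $\tau>0$, let $z_\tau$ be a solution nearest to $\hat z+\tau\zeta$. Then $\|z_\tau-\hat z\|\le2\tau$, so $\Phi'(\hat z)(z_\tau-\hat z)=o(\tau)$. By symmetry of $\Phi'(\hat z)$, we get $\langle\zeta,z_\tau-\hat z\rangle=o(\tau)$. Therefore

$$\tau+o(\tau)\le\|\hat z+\tau\zeta-z_\tau\|\le\kappa\|\Phi(\hat z+\tau\zeta)\|=\kappa|\nu|\tau+o(\tau).$$

Thus all nonzero eigenvalues of $\Phi'(\hat z)$ have modulus at least $1/\kappa$ (compare [1]).

By continuity of eigenvalues and (27),

$$n_-(\Phi'(\hat z))=n_-(\Phi'(\bar z))=\operatorname{rank}J(\bar x)$$

for all solutions $\hat z$ near $\bar z$. Since $\operatorname{rank}J(\hat x)\ge\operatorname{rank}J(\bar x)$, formula (27) at $\hat z$ shows that these ranks are equal and that $\hat z$ satisfies (5).

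In particular, the nonzero singular values of $J(\hat x)$ are bounded away from zero. Splitting a unit vector $\xi$ along $\ker J(\hat x)$ and its orthogonal complement, we obtain

$$\langle H(\hat z)\xi,\xi\rangle\ge-C_1\|J(\hat x)\xi\|,$$

with $C_1$ independent of $\hat z$ and $\xi$.

Now let $w=(x,\lambda)$ be near $\bar z$, with $\varepsilon=\|\Phi(w)\|>0$. A nearest solution $\hat z$ satisfies $\|w-\hat z\|\le\kappa\varepsilon$. Hence, for a constant $C_2$ and all unit vectors $\xi$,

$$\langle H(w)\xi,\xi\rangle\ge-C_2(\|J(x)\xi\|+\varepsilon)\ge-\varepsilon^{-1}\|J(x)\xi\|^2-(C_2^2/4+C_2)\varepsilon.$$

For small $\varepsilon$ this gives (8), while (26) gives (18). □

**Theorem 3** *Suppose that the main sequence of a nonterminating run of Algorithm 1 has an accumulation point $\bar z=(\bar x,\bar\lambda)$ which is a second-order point satisfying (2). Let the second derivatives of $f$ and $h$ be Lipschitz near $\bar x$.*

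*Then the penalty parameter changes only finitely many times, the main sequence is eventually generated by full Levenberg–Marquardt steps, and it converges to $\bar z$ Q-quadratically.*

*Proof* By Lemma 7 and the local theory of (1), a loop started close enough to $\bar z$ either ends at a second-order point or is infinite. If all loops were finite, some $w^k$ would be this close to $\bar z$, and the run would stop. Hence case (i) of Theorem 1 occurs. The main sequence converges, necessarily to $\bar z$, and the local theory of (1) gives the rate. □

SOSC implies both (2) and (5); see [18, Section 1]. So, for data with Lipschitz second derivatives, Theorem 3 covers the solutions considered in [18, Theorem 2], without the assumptions made there on convergence and on the penalty parameters.

Combining the three theorems gives a statement with no hypotheses on the iterates.

**Corollary 2** *Let the smoothness and subregularity assumptions of Corollary 1 hold, together with (a) or (b). Suppose that (2) holds at every second-order point. Then Algorithm 1 either stops at a second-order point, or its main sequence converges to one Q-quadratically.*

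*Proof* By Corollary 1 and Theorem 2, $\{x^k\}$ is bounded and case (iii) of Theorem 1 is excluded. By cases (i) and (ii), the main sequence of a nonterminating run accumulates at a second-order point. Theorem 3 then applies. □
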